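# Random Weighting Reproduces the Dirichlet Process Mixture Posterior

Claude

*Autonomous unpublished manuscript*

## 1 Random weighting and the DPM posterior

### 1.1 Setup

Ng and Newton propose to imitate the posterior of a Dirichlet process mixture (DPM) by optimizing a randomly weighted objective. Their theory gives consistency of centroids and partitions, and normality given a fixed partition. Agreement with the DPM posterior itself is assessed by simulation. Here we determine how close random weighting (RW) comes to that posterior in the Gaussian location mixture model.

Let $\Theta=[-2b,2b]$, let $\phi$ be the standard normal density, and write $f_G(y)=\int\phi(y-\theta)\,dG(\theta)$. The data $y_1,\dots,y_n$ are i.i.d. from $f_*=f_{G_*}$, where $G_*$ is an arbitrary probability measure on $\Theta$. We compare two samplers.

* **DPM.** The prior is $DP(\alpha H)$, where $\alpha>0$ and $H$ has a positive Lipschitz density $h$ on $\Theta$. We write $f^\Pi$ for a posterior draw of $f_G$, and $\bar f$ for its posterior mean.
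* **RW.** Draw $W_i\overset{iid}{\sim}Exp(1)$, let $G^W$ maximize $\sum_iW_i\log f_G(y_i)$ over all probability measures on $\Theta$, and put $f^W=f_{G^W}$. Unit weights give the nonparametric maximum likelihood estimator (NPMLE) $\hat f$.

The second sampler is Newton and Raftery (1994)'s weighted likelihood bootstrap, applied to the mixing distribution. Unlike Ng and Newton's objectives, it sums out the cluster labels and has no penalty. Our results concern the mixture density, and we make no claim about partitions.

### 1.2 Probability space

Probabilities refer jointly to the data and the samplers. A *coupling* is a joint law under which each sampler has its prescribed conditional law given the data. The truth $G_*$ may depend on $n$ unless it is said to be fixed. Constants $c,C>0$ do not depend on $n$ or $G_*$, unless $G_*$ is fixed.

Norms and inner products are those of $L^2(f_*)$. Put

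$$\mathcal R(f)=2\sqrt n\big(\sqrt{f/f_*}-1\big),\qquad D_n(f,f')=\|\mathcal R(f)-\mathcal R(f')\|.$$

Thus $D_n^2=4n\int(\sqrt f-\sqrt{f'})^2$ is the rescaled squared Hellinger distance.

Among probability measures on $\Theta$ that share the first $m-1$ moments of $G_*$, the $m$th moment ranges over an interval. Call its half-length $r_m$, and define the *effective dimension*

$$k_n=\min\{m\ge1: nr_m^2\le m!\}.$$

For fixed $G_*$, we have $k_n\to\infty$ exactly when the support is infinite.

### 1.3 Main results

**Theorem 1.1 (Agreement at the parametric rate).**

$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{G_*}\ \inf_{\rm couplings}\ \Pr\big(D_n(f^W,f^\Pi)>M\big)=0 .$$

This follows from a Bernstein–von Mises theorem for the whole density, which holds for both samplers at once.

**Theorem 1.2 (Joint Bernstein–von Mises theorem in Hellinger distance).**

(a) *If $k_n$ is bounded, then $D_n(f,f_*)=O_P(1)$ for $f=\hat f,\bar f,f^W,f^\Pi$.*

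(b) *If $k_n\to\infty$, there are nonrandom subspaces $V_n$ of dimension $k_n+o(\sqrt{k_n})$, statistics $\Delta_n\in V_n$, and a coupling under which*

$$\mathcal R(f)=\begin{cases}\Delta_n+R_f+o_P(1),& f=\hat f,\ \bar f,\\ \Delta_n+N_n+R_f+o_P(1),& f=f^W,\ f^\Pi.\end{cases}$$

*Here $N_n$ is standard normal on $V_n$ and independent of the data, $\Delta_n$ is within $o_P(1)$ of a standard normal vector on $V_n$, and each $R_f$ is orthogonal to $V_n$ with $\|R_f\|=O_P(1)$.*

**Theorem 1.3 (Infinite support: exact coverage).** *Fix $G_*$ with infinite support. Let $\check f\in\{\hat f,\bar f\}$ and $f\in\{f^W,f^\Pi\}$.*

(a) *The law of $D_n(\check f,f_*)-\sqrt{k_n}$ converges to $N(0,\frac12)$. The conditional law of $D_n(f,\check f)-\sqrt{k_n}$ converges in probability to the same limit.*

(b) *For $p\in(0,1)$, consider the ball around $\check f$ whose radius is the conditional $p$-quantile of $D_n(f,\check f)$. It contains $f_*$ with probability tending to $p$. Its conditional probability under either sampler also tends to $p$ in probability.*

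(c) *$D_n(f,f_*)^2/(2k_n)\to1$ in probability. Moreover $k_n\sim\log n/\log\log n$ whenever $G_*$ has a nonzero absolutely continuous part, and for prior-almost every $G_*$.*

**Theorem 1.4 (Finite support: the samplers differ).** *Fix $G_*$ with finite support. Under no coupling does $D_n(f^W,f^\Pi)$ tend to zero in probability.*

So the rate in Theorem 1.1 is optimal. The discrepancy between RW and the DPM posterior is negligible relative to the posterior spread if and only if $G_*$ has infinite support.

First-order agreement of RW and Bayes is classical in regular parametric models (Newton and Raftery, 1994; Lyddon et al., 2019). For mixtures, Fong et al. (2019) and Wang et al. (2024) develop RW samplers, and Jiang (2026) proves sparsity and rate bounds for a reweighted NPMLE.

The closest theory for our model concerns rates. Ghosal and van der Vaart (2001) bound the DPM rate up to logarithms. Chen and Wu (2026) identify the minimax order $\log n/(n\log\log n)$, and Wang and Li (2026) study the sharp risk of the NPMLE. For fixed finite $G_*$, Zhang and Volgushev (2026) prove Theorem 1.2(a) for $\hat f$, and Ascolani (2026) obtains nearly parametric posterior rates. We know of no earlier comparison theorem for these two samplers, or exact coverage theorem for their Hellinger balls. Coverage in a norm this strong can fail even in Gaussian sequence models (Freedman, 1999), which is why Castillo and Nickl (2014) work in weaker norms.

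The proof finds coordinates in which both the prior and the model are flat in about $k_n$ directions. A bounded number of further directions are transitional, and the rest contribute a bounded amount.

## 2 Details of the DP prior

### 2.1 Coordinates for mixing distributions

Lift $G$ to a symmetric probability measure $\mu$ on the unit circle by $\theta=2b\cos\varphi$. Let $\gamma_1,\gamma_2,\ldots\in[-1,1]$ be the Verblunsky coefficients of $\mu$. We use the following facts from Simon (2005, Chapters 1–3).

Every such sequence defines a $G$. The support is finite exactly when some $|\gamma_l|=1$, and later coefficients then have no effect. With $z=b(\zeta+1/\zeta)$ and $|\zeta|<1$,

$$S_G(z):=\int\frac{dG(\theta)}{z-\theta}=\frac{\zeta}{b(1-\zeta^2)}\,\frac{1+\zeta s_1}{1-\zeta s_1},\qquad s_l=\mathcal M(\gamma_l,s_{l+1}):=\frac{\gamma_l+\zeta s_{l+1}}{1+\gamma_l\zeta s_{l+1}}.$$

The function $s_l(\zeta)$ is holomorphic, bounded by 1, and depends only on $\gamma_{\ge l}$. The monic orthogonal polynomials and their reversals start from $\Phi_0=\Phi_0^\#=1$ and satisfy

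$$\Phi_l=\zeta\Phi_{l-1}-\gamma_l\Phi^\#_{l-1},\qquad \Phi_l^\#=\Phi^\#_{l-1}-\gamma_l\zeta\Phi_{l-1},\qquad \int|\Phi_l|^2d\mu=\prod_{i\le l}(1-\gamma_i^2).$$

In the open disc, $\Phi^\#_l\ne0$ and $|\Phi_l|\le|\Phi_l^\#|$.

Direct calculation gives

$$\mathcal M(\gamma,s)-\mathcal M(\gamma',s)=\frac{(\gamma-\gamma')(1-\zeta^2s^2)}{(1+\gamma\zeta s)(1+\gamma'\zeta s)},\qquad \mathcal M(\gamma,s)-\mathcal M(\gamma,s')=\frac{\zeta(1-\gamma^2)(s-s')}{(1+\gamma\zeta s)(1+\gamma\zeta s')},\tag{2.1}$$

and induction gives

$$A_l:=(1-\zeta s_1)\prod_{i\le l}(1+\gamma_i\zeta s_{i+1})=\Phi^\#_l-\zeta\Phi_ls_{l+1}.$$

Hence, if $G$ and $G'$ differ only in coordinate $l$,

$$S_G-S_{G'}=(\gamma_l-\gamma_l')\,r_l\,\frac{(\zeta/b)^{l+1}(1-\zeta^2s_{l+1}^2)}{(1-\zeta^2)A_lA_l'},\qquad r_l=2b^l\prod_{i<l}(1-\gamma_i^2).\tag{2.2}$$

Expanding at $z=\infty$ shows that the $l$th moment depends only on $\gamma_{\le l}$ and is affine in $\gamma_l$ with slope $r_l$. So $r_l$ is the half-length of Section 1.2. Since $r_l\le2b^l$, we always have $k_n\le(1+o(1))\log n/\log\log n$.

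Put $\omega_0=1$ and $\omega_l(z)=(b/\zeta)^l(\Phi^\#_{l-1}+\zeta\Phi_{l-1})^2$. The polynomial in parentheses is palindromic and has no zeros in the open disc. Therefore $\omega_l$ is a monic polynomial in $z$ of degree $l$, with all zeros in $\Theta$.

On $|z|\ge R_0:=200b+2$ we have $|\zeta|\le2b/|z|\le1/100$. Comparing each factor with $\Phi^\#_{l-1}$ shows that, on this region,

$$|z|/2\le|\omega_{l+1}/\omega_l|\le2|z|,\qquad S_G-S_{G'}=(\gamma_l-\gamma_l')\,r_l\,\frac{e(z)}{z\,\omega_l(z)}.\tag{2.3}$$

Here $e$ is *standard*, meaning that it is holomorphic on $|z|\ge R_0$, is bounded there by a constant $C_0$, and has $e(\infty)=1$.

**Lemma 2.1 (Stability under tilting).** *If $C^{-1}G\le\tilde G\le CG$, then $\tilde r_l\asymp r_l$. When $r_l>0$, also $|\tilde\omega_l|\asymp|\omega_l|$ on $|z|\ge R_0$. Both hold uniformly in $l$.*

*Proof of Lemma 2.1.* The first claim holds because $\Phi_{l-1}$ has minimal norm among monic polynomials of its degree. By the Christoffel–Darboux formula,

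$$\max_{\deg p<l}\frac{|p(\zeta)|^2}{\int|p|^2d\mu}=\frac{|\Phi^\#_{l-1}|^2-|\zeta\Phi_{l-1}|^2}{(1-|\zeta|^2)\int|\Phi_{l-1}|^2d\mu}.$$

The left side changes by a bounded factor when $G$ is replaced by $\tilde G$. Hence so does $|\Phi_{l-1}^\#(\zeta)|$ for $|\zeta|\le1/100$. □

### 2.2 Prior law of the coordinates

Let $\pi_l(\gamma)=(1-\gamma^2)^\alpha$ for odd $l$, and $\pi_l(\gamma)=(1-\gamma)^{\alpha+1}(1+\gamma)^{\alpha-1}$ for even $l\ge2$.

Nakano et al. (2026) identify Dirichlet processes as limiting spectral measures of the classical beta ensembles at high temperature. We use that idea, adding a potential to reach a prescribed $H$. Such potentials also appear in Spohn (2020)'s work on the Toda chain.

**Lemma 2.2 (Regularity of the prior).** *Under $DP(\alpha H)$, the conditional law of $(\gamma_1,\dots,\gamma_m)$ given $\gamma_{>m}$ has a density $e^{-\Lambda}\prod_{l\le m}\pi_l(\gamma_l)$, where*

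$$|\Lambda(\gamma)-\Lambda(\gamma')|\le C\sum_{l\le m}|\arccos\gamma_l-\arccos\gamma_l'|.\tag{2.4}$$

*The constant depends neither on $m$ nor on $\gamma_{>m}$.*

*Proof of Lemma 2.2.* Let $G_N=\sum_{j\le N}w_j\delta_{\theta_j}$, where $w\sim Dir(\alpha/N,\dots,\alpha/N)$ is independent of $\theta$, and $\theta$ has density proportional to $\prod_{i<j}|\theta_i-\theta_j|^{2\alpha/N}$ on $\Theta^N$. Put $a_j=\alpha(1-j/(2N))$. By Killip and Nenciu (2004, Theorem 2 and Section 5), the coefficients $\gamma_1,\dots,\gamma_{2N-1}$ of $G_N$ are independent, with densities proportional to

$$(1-\gamma^2)^{a_{l+1}}\quad(l\text{ odd}),\qquad(1-\gamma)^{a_{l+2}+1}(1+\gamma)^{a_l-1}\quad(l\text{ even}).$$

Put $p_H(\theta)=\int\log|\theta-t|\,dH(t)$ and $\Upsilon=2\alpha p_H-\log h$. Reweight the law of $G_N$ by $\exp\{-\sum_j\Upsilon(\theta_j)\}$.

*The exponent satisfies (2.4).* Integration by parts gives $|p_H'(\theta)|\le C(1+|\log(4b^2-\theta^2)|)$, so $\Upsilon(2b\cos\varphi)$ is Lipschitz in $\varphi$. The points $e^{\pm i\varphi_j}$ are the simple eigenvalues of the orthogonal CMV matrix. This is a product of two block-diagonal orthogonal matrices, and $\arccos\gamma_l$ enters through a single $2\times2$ reflection block. The derivative of the matrix in that angle therefore has trace norm 2. This bounds the sum of the absolute derivatives of the eigenvalues, which gives (2.4).

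*The reweighted $G_N$ converges to $DP(\alpha H)$.* The law of $\theta$ is now proportional to $e^{\alpha\mathcal E}H^{\otimes N}$, where

$$\mathcal E=\frac1N\sum_{i\ne j}\log|\theta_i-\theta_j|-2\sum_jp_H(\theta_j)+N\int p_H\,dH.$$

Under $H^{\otimes N}$, the mean of $\mathcal E$ is $-\int p_H\,dH$. By Jensen's inequality, the normalizing constant is bounded below.

Let $H_N$ be the empirical measure of $\theta$, and let

$$L_\epsilon(x)=\tfrac12\log(x^2+\epsilon^2)=\log\epsilon+\int_0^\infty(1-\cos tx)e^{-\epsilon t}\,\frac{dt}t .$$

Then $\log|x|\le L_\epsilon(x)$ and $\iint L_\epsilon(x-x')\,d(H_N-H)^{\otimes2}\le0$. It follows that

$$\mathcal E\le3N\|L_\epsilon*H-p_H\|_\infty-\log\epsilon,$$

so $\sup\mathcal E\le o(N)$. Events that are exponentially unlikely under $H^{\otimes N}$ thus remain so, and $H_N\to H$ in probability. Given $\theta$ we have $G_N\sim DP(\alpha H_N)$, which proves the convergence.

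*Passage to the limit.* Property (2.4) survives marginalization and conditioning. For fixed $m$, the normalized functions $e^{-\Lambda}$ are uniformly bounded and equicontinuous. The coefficients are continuous functions of $G$ at measures with infinite support. By the Arzelà–Ascoli theorem, every finite-dimensional marginal under the DP therefore has the stated form. Finally, condition on $\gamma_{m+1},\dots,\gamma_{m'}$ and let $m'\to\infty$, using martingale convergence and the same compactness. □

### 2.3 Unnormalized measures

We now allow finite measures $\Gamma=tG$ with $t>0$, and put

$$X=X(\Gamma)=\sqrt n\,(f_\Gamma/f_*-1),\qquad \ell^W(\Gamma)=\sum_iW_i\log\frac{f_\Gamma}{f_*}(y_i)-n(t-1).$$

Then $\Gamma^W=(n^{-1}\sum_iW_i)G^W$ maximizes $\ell^W$. We drop the superscript for unit weights.

Let $\mathcal L(d\Gamma)=t^{\alpha-1}dt\,DP(dG)$. Under the probability measure proportional to $e^{\ell}\mathcal L$, the measure $G$ follows the DPM posterior, and $t$ is independent of $G$ with mean $1+\alpha/n$. We call this the posterior of $\Gamma$.

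For any positive continuous $g$, the map $\Gamma\mapsto g\Gamma$ sends $\mathcal L$ to a constant multiple of itself. This is the multiplicative quasi-invariance of the gamma process (Tsilevich et al., 2001).

## 3 Details of the local geometry

### 3.1 Choice of a tilt

Identify $v\in L^2(f_*)$ with the entire function $\Psi_v(z)=\int v(y)\phi(y-z)\,dy$. Then $\langle X(\Gamma),v\rangle=\sqrt n\int\Psi_v\,d(\Gamma-G_*)$. Apply Bargmann (1961)'s isometry at each center $\theta$ and integrate over $G_*$. This identifies the complexified $L^2(f_*)$ with the space of entire functions for which

$$\|\Psi\|^2=\int_{\mathbb C}|\Psi|^2w<\infty,\qquad w(z)=\frac1\pi\int e^{-|z-\theta|^2}dG_*(\theta).$$

The weight $w$ is a probability density with $|\log w(z)+|z|^2|\le C(1+|z|)$. Integrating the pointwise bound of each Bargmann space gives

$$|\Psi(z)|^2\le\|\Psi\|^2/(\pi w(z)).\tag{3.1}$$

From now on, $r_l$ and $\omega_l$ refer to $G_*$. Let $\kappa_m=\sup\{|g(0)|:g\text{ entire},\ \|g\omega_m\|\le1\}$. The next lemma uses an extremal function as a divisor, in the spirit of Hedenmalm (1991).

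**Lemma 3.1 (Extremal tilt).** *For large $m$, we have $\kappa_m=(m!)^{-1/2}e^{O(\sqrt m)}$. With $\rho=\sqrt m/24$, there is an entire $g$, positive on $\Theta$, with the following properties.*

(a) *$g(0)=\kappa_m$, and $|g'/g|\le C$ on $|z|\le\rho$.*

(b) *If $z^i\omega_m$ divides $\Psi$, then $|\Psi(z)|\le C\|\Psi\|(|z|/\rho)^i\,|g(z)\omega_m(z)|$ on $|z|\le\rho$.*

(c) *If $p$ is a polynomial of degree at most $m+j$, then $\|gp\|\le C_j\max_{|z|=\rho}|p/\omega_m|$.*

*Proof of Lemma 3.1.* Write $[u]=\|u\omega_m\|$. Applying (3.1) on $|z|=\sqrt m$ and then the maximum principle gives

$$|u(z)|\le[u]\,(m!)^{-1/2}e^{C\sqrt m}\qquad(|z|\le\sqrt m).\tag{3.2}$$

Also $[1]^2\le\int(|z|+2b)^{2m}w\le m!\,e^{C\sqrt m}$. These two bounds give the estimate of $\kappa_m$.

Since $\sqrt e/4<1/2$, (3.2) also gives

$$|u\omega_m|\le2^{-m}[u]\qquad(|z|\le\sqrt m/4).\tag{3.3}$$

At least half of $[u]^2$ therefore comes from outside this disc, and so $[zu]\ge\sqrt m\,[u]/6$.

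Let $g_0$ be the extremal function with $[g_0]=1$ and $g_0(0)=\kappa_m$. It is real on the real line and orthogonal to all functions vanishing at 0. Any $u$ with $[u]\le1$ thus has the form $u=ag_0+zu_1$, with $|a|\le1$ and $[u_1]\le6/\sqrt m$. The function $\mathsf k(z)=\sup_{[u]\le1}|u(z)|$ consequently satisfies $\mathsf k\le|g_0|+6|z|\mathsf k/\sqrt m$. Hence

$$1/[1]\le\mathsf k(z)\le2|g_0(z)|\qquad(|z|\le2\rho).\tag{3.4}$$

By (3.2) and (3.4), $\log|g_0|$ is harmonic on this disc with oscillation $O(\sqrt m)$. Its gradient is therefore bounded on $|z|\le\rho$.

Put $g(z)=g_0(z/(1+1/m))$. Then (a) holds, and $|g|\asymp|g_0|$ on $|z|\le\rho$. Part (b) follows from (3.4) and the Schwarz lemma.

For (c), normalize $\max_{|z|=\rho}|p/\omega_m|=1$. On $|z|\le\rho$, the function $gp$ is bounded, by (3.3) and the maximum principle. Outside this disc, $|p/\omega_m|\le(|z|/\rho)^j$. Substitute $z=(1+1/m)z'$ there, and use

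$$|\omega_m(z)|\le C|\omega_m(z')|,\qquad w(z)\le Ce^{-|z'|^2/m}w(z').$$

The factor $e^{-|z'|^2/m}$ absorbs $(|z|/\rho)^{2j}$, so the outer integral is at most $C_j[g_0]^2$. □

### 3.2 Head and tail coordinates

We treat two regimes, always with $n$ large.

**Regime I: $k_n\to\infty$.** Let $d$ be the largest $m$ with $\sqrt n\,\kappa_mr_m\ge m^{10}$. The sequence $\sqrt n\,r_m/\sqrt{m!}$ crosses 1 at $k_n$, and each step multiplies it by at most $b/\sqrt{m+1}$. It differs from $\sqrt n\,\kappa_mr_m/m^{10}$ by a factor $e^{O(\sqrt m)}$. Hence

$$d=k_n+o(\sqrt{k_n}).$$

Take $g$ from Lemma 3.1 with $m=d$, and put $\beta=\rho/4$ and $d'=d+21$.

**Regime II: $k_n\le d'$ for a constant $d'$.** Put $d=0$ and $g=1$, and let $\beta$ be a large constant. Constants may now depend on $d'$. Parts (b) and (c) of Lemma 3.1 hold with $m=0$ and $\rho=4\beta$, by (3.1) and equivalence of norms in finite dimensions.

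In either regime put $\tau=\int g\,dG_*$ and write $g\Gamma=\tau\gamma_0\tilde G$, where $\tilde G$ is a probability measure. From now on $\gamma_1,\gamma_2,\dots$ are the coefficients of $\tilde G$. By Section 2.3, we may take

$$\mathcal L=\gamma_0^{\alpha-1}d\gamma_0\,DP(d\tilde G).$$

Let $\gamma^*$ be the coordinates at $\Gamma=G_*$, so that $\gamma_0^*=1$. Let $\tilde r_l$ be the corresponding half-lengths, with $\tilde r_0=1$. Define

$$\sigma_l=\sqrt n\,\tau\tilde r_l\beta^{d-l},\qquad \xi_l=\sigma_l(\gamma_l-\gamma_l^*),\qquad|\xi|=\max_{l<d'}|\xi_l|,\qquad J=\max_{d\le l<d'}|\xi_l|.$$

We have $\sigma_1=2b\sigma_0/\beta$, and $\sigma_{l+1}=\sigma_l(b/\beta)(1-\gamma_l^{*2})$ for $l\ge1$. In particular $\sigma_{l+1}\le\sigma_l/20$.

In Regime I, $\tau\asymp\kappa_d$ and $\tilde r_l\asymp r_l$, so $\sigma_d\ge cd^{10}$. Lemma 3.1(c) with $p=\omega_{d+1}$ gives $\kappa_{d+1}\ge c\kappa_d/\beta$. Maximality of $d$ then gives $\sigma_{d+1}\le Cd^{10}$. In both regimes we conclude that

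$$\sigma_{d'}\le C,\qquad \sum_{l\ge d}8^{l-d}|\xi_l|\le C(1+J).\tag{3.5}$$

Call the coordinates $l<d$ the *head* and the others the *tail*. We need three more pieces of notation.

* $X^\circ$ is the value of $X$ after the head is reset to $\gamma^*_{<d}$.
* $T:\mathbb R^d\to L^2(f_*)$ is the derivative of $X$ in $\xi_{<d}$ at $\gamma^*$. Its range is $V$, the orthogonal projection onto $V$ is $P$, and $P^\perp=I-P$. In Regime II, $P=0$.
* $U_i$ is the orthogonal complement of the functions divisible by $z^i\omega_d$. These nested spaces have dimension $d+i$ and dense union. With unit vectors $u_i\in U_{i+1}\ominus U_i$, put $\mathcal K=\{\sum_{i\ge0}x_iP^\perp u_i:|x_i|\le2^{-i}\}$.

**Lemma 3.2 (Local flatness of the model).**

(a) *For every $\Gamma$,*

$$|\xi|\le C\|X\|,\qquad J\le C\|P^\perp X^\circ\|,\qquad P^\perp X\in C(1+|\xi|)\mathcal K,\qquad P^\perp X^\circ\in C(1+J)\mathcal K.$$

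(b) *In Regime I, $1\in V$, $\dim V=d$ and $|\det T|\le e^{d^3}$. Also $\operatorname{dist}(v,U_i)\le C2^{-i}\|v\|$ for $v\in V$.*

(c) *In Regime I, fix a tail with $J\le d^2$, and let $\xi_{<d}$ range over $[-d^2,d^2]^d$. Then $P^\perp(X-X^\circ)\in Cd^{-4}\mathcal K$. The map $\xi_{<d}\mapsto PX$ is injective, with Jacobian $|\det T|(1+O(d^{-5}))$. If $J\le d$, its image contains $\{v\in V:\|v\|\le d\}$.*

*Proof of Lemma 3.2.* **Expansion.** For $e$ bounded and holomorphic on $|z|\ge R_0$, define $\eta_l[e]$ by

$$\langle\eta_l[e],v\rangle=\frac{\beta^{l-d}}{2\pi \mathrm i}\oint_{|z|=R}\frac{\Psi_v(z)}{g(z)}\,\frac{e(z)}{z\,\omega_l(z)}\,dz,\qquad R_0\le R\le4\beta .$$

Reset $\gamma_0,\gamma_1,\dots$ to their true values, one at a time. The resulting measures converge weakly to $G_*$. By (2.3), Lemma 2.1 and Cauchy's formula,

$$X=\sum_{l\ge0}\xi_l\,\eta_l[e_l],\qquad X^\circ=\sum_{l\ge d}\xi_l\,\eta_l[e_l],\qquad T\mathbf c=\sum_{l<d}c_l\,\eta_l[e_l^*].\tag{3.6}$$

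All the $e_l$ and $e_l^*$ are standard, with a constant $C_0$ that does not depend on $\beta$. For $l=0$ we have $e_0=zS_{\tilde G}$.

**Two seminorms.** Put $\chi_i(x)=\beta^{d-i}\langle x,g\omega_i\rangle$, and define

$$\|x\|_1=\max_{i<d'}|\chi_i(x)|,\qquad\|x\|_2=\sup_i2^i\operatorname{dist}(x,U_i),\qquad\|x\|_+=\|x\|_1+\|x\|_2 .$$

Lemma 3.1(c) and (2.3) give $\|x\|_1\le C\|x\|$.

Write $|e|_R=\max_{|z|=R}|e|$, which decreases in $R$. The contour integral $\chi_i(\eta_l[e])$ vanishes for $i<l$ and equals $e(\infty)$ for $i=l$. For $i>l$, its modulus is at most $(2R/\beta)^{i-l}|e|_R$. Take $R=R_0$. Since $\beta$ is large, this triangular system is diagonally dominant:

$$\max_{l<d'}|c_l|\le2\Big\|\sum_lc_l\eta_l[e_l]\Big\|_1\qquad\text{for standard }e_l.\tag{3.7}$$

Next use Lemma 3.1(b). For $l<d$ and $R\le2\beta$, it gives $\|\eta_l[e]\|_2\le C(2R/\beta)^{d-l}|e|_R$. For $l\ge d$, it gives $\|\eta_l[e]\|_2\le C|e|_{2\beta}$. With (3.5), these estimates yield

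$$\|\eta_l[e]\|_+\le C|e|_{\beta/2},\quad\|T\mathbf c\|_2\le \frac{C|\mathbf c|_\infty}\beta,\quad\|X\|_+\le C(1+|\xi|),\quad\|X^\circ\|_+\le C(1+J).\tag{3.8}$$

**Projection.** We claim that, for every $x$ with $\|x\|_+<\infty$,

$$|T^{-1}Px|_\infty\le C\|x\|_+,\qquad P^\perp x\in C\|x\|_+\,\mathcal K.\tag{3.9}$$

In Regime II this follows by expanding $x$ in the basis $(u_i)$.

In Regime I, let $P_U$ be the projection onto $U_0$. By (3.7) and (3.8),

$$\|P_UT\mathbf c\|_1\ge(1/2-C/\beta)|\mathbf c|_\infty\ge|\mathbf c|_\infty/4.$$

So $P_UT$ maps $\mathbb R^d$ bijectively onto $U_0$. Choose $\mathbf c$ with $P_UT\mathbf c=P_Ux$. Then $|\mathbf c|_\infty\le4\|P_Ux\|_1\le C\|x\|_+$. Moreover $x-T\mathbf c\perp U_0$ and $\|x-T\mathbf c\|_2\le C\|x\|_+$. Expanding $x-T\mathbf c$ in the $u_i$ proves the second half of (3.9). The first half follows from $Px=T\mathbf c+P(x-T\mathbf c)$, because (3.7) gives $|T^{-1}v|_\infty\le C\|v\|$ on $V$.

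**Parts (a) and (b).** Apply (3.7) to $X$, and to $P^\perp X^\circ$, which has the form $X^\circ-T\mathbf c$. This gives the first two claims of (a). The other two follow from (3.8) and (3.9).

At the truth, $\partial X/\partial\gamma_0$ is the constant $\sqrt n$, so $1\in V$. The contour $R=R_0$ gives $\|\eta_l[e_l^*]\|\le C/\kappa_d\le e^{d^2}$, and Hadamard's inequality bounds $\det T$. The remaining claims of (b) follow from (3.7) and (3.8).

**Part (c).** Since $\sigma_d\ge cd^{10}$, on the cube we have

$$|\gamma_0-1|\le Cd^{-8},\qquad|\gamma_l-\gamma_l^*|\le Cd^{-8}(1-\gamma_l^{*2})\quad(1\le l<d).\tag{3.10}$$

In particular, the cube lies in the parameter space. On $|z|=\beta/2$ we have $|\zeta|\le4b/\beta$, and (2.1) gives

$$|s_i-s_i^*|\le2|\gamma_i-\gamma_i^*|+2|\zeta|(1-\gamma_i^{*2})|s_{i+1}-s_{i+1}^*|.\tag{3.11}$$

Multiplying by $\sigma_i$ gives $\sigma_i|s_i-s_i^*|\le2|\xi_i|+8\sigma_{i+1}|s_{i+1}-s^*_{i+1}|$. Iterating from $i=d$ and using (3.5), we get $|s_d-s_d^*|\le Cd^{-8}$. By (3.10) and (3.11), the same bound holds for all $i\le d$.

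For $l<d$, formula (2.2) shows that $\partial X/\partial\xi_l=\eta_l[e_l^\gamma]$, where $e_l^\gamma/e_l^*$ is a product of $O(d)$ factors. On this circle each factor is $1+O(d^{-8})$. By (3.8),

$$\big\|\partial X/\partial\xi_l-\eta_l[e_l^*]\big\|_+\le Cd^{-7}.$$

Integrating along a segment and applying (3.9) gives the claim about $P^\perp(X-X^\circ)$.

By (3.9) again, the derivative of $\xi_{<d}\mapsto T^{-1}PX$ is $I+O(d^{-6})$ in the $\ell^\infty$ operator norm. This gives injectivity and the Jacobian. If $J\le d$ and $\|v\|\le d$, then $|T^{-1}(v-PX^\circ)|_\infty\le Cd$. The contraction principle then solves $PX=v$ inside the cube. □

## 4 Details of the likelihood

Let $L=\lceil6\log n/\log\log n\rceil$, and let $\mathbf e_y$ be the reproducing kernel of $U_L$. Put

$$Z^W=n^{-1/2}\sum_i\big(W_i\mathbf e_{y_i}-\mathbb E\,\mathbf e_{y_1}\big),\qquad Q^W(x)=\langle Z^W,x\rangle-\tfrac12\|x\|^2 .$$

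Note that $\mathbb E\langle Z^W,v\rangle^2\le2\|v\|^2$. Everything in this section also holds with unit weights.

**Lemma 4.1 (Quadratic approximation).** *With probability tending to one, the following hold for all $\Gamma$.*

(a) *If $\|X\|\le n^{1/10}$, then $|\ell^W(\Gamma)-Q^W(X)|\le n^{-1/10}$ and $\|\mathcal R(f_\Gamma)-X\|\le n^{-1/10}$.*

(b) *If $\|X\|>n^{1/10}$, then $\ell^W(\Gamma)$ and $Q^W(X)$ are both at most $-n^{1/10}\|X\|/4$.*

*Proof of Lemma 4.1.* Let $m=d+L$ and $B(y)=\exp(Cm+C\sqrt m\,|y|)$. Every fixed moment of $B(y_1)$ is $n^{o(1)}$.

Let $I_y$ be the Hermite interpolation polynomial of $z\mapsto\phi(y-z)/f_*(y)$ at the zeros of $z^L\omega_d$. Use Hermite's integral formula on $|z|=2\sqrt m$. It bounds $I_y$ by $B(y)$ on $|z|\le\sqrt m$, and it bounds the interpolation error on $\Theta$ by $m^{-m/2}B(y)$. The first bound gives $|I_y(z)|\le B(y)e^{\sqrt m|z|}$ everywhere, so $\|I_y\|\le B(y)$ after enlarging $C$.

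The space $U_L$ is spanned by the $\theta$-derivatives of $\phi(\cdot-\theta)/f_*$ at those zeros, taken up to their multiplicities. Hence $x(y)=\langle x,I_y\rangle$ for $x\in U_L$, and so $\|\mathbf e_y\|\le B(y)$. Also, the function $x(y)=\sqrt n\int I_y\,d(\Gamma-G_*)$ belongs to $U_L$. It satisfies $|X-x|\le n^{-2}B$ whenever $t\le2$, which holds in case (a) because $\langle X,1\rangle=\sqrt n(t-1)$.

A second-moment bound shows that $n^{-1}\sum_iW_i\mathbf e_{y_i}\otimes\mathbf e_{y_i}$ differs from the identity on $U_L$ by $O_P(n^{-1/2+o(1)})$. In case (a), $\max_i|X(y_i)|/\sqrt n\to0$ in probability, uniformly in $\Gamma$. Expand $\log(1+X/\sqrt n)$ to second order. The total error is $O_P(n^{-1/2+3/10+o(1)})$, which proves the first claim. The second follows from $|2(\sqrt{1+u}-1)-u|\le u^2$.

Finally, $\|Z^W\|=O_P(\sqrt m)$, which proves (b) for $Q^W$. It also gives $\ell^W\le-n^{1/5}/4$ on $\|X\|=n^{1/10}$. Since $\ell^W$ is concave and vanishes at $G_*$, (b) follows. □

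Let $K^W=\sum_i2^{-i}|\langle Z^W,P^\perp u_i\rangle|$. Then $\mathbb EK^W\le3$ and $\mathbb E\|PZ^W\|^2\le2d$. Omitting superscripts, Lemma 3.2(a) gives

$$Q(X)\le\|PZ\|\,\|X\|+CK(1+\|X\|)-\tfrac12\|X\|^2,\tag{4.1}$$

$$-C(1+K)(1+J)^2\le Q(P^\perp X^\circ)\le C(1+K)^2-cJ^2.\tag{4.2}$$

In Regime I, when $|\xi|\le d^2$ and $K\le d^2$, Lemma 3.2(c) gives

$$Q(X)=\tfrac12\|PZ\|^2-\tfrac12\|PX-PZ\|^2+Q(P^\perp X^\circ)+O(d^{-2}).\tag{4.3}$$

## 5 Proofs of the theoretical properties

### 5.1 The two samplers

Theorem 1.2 rests on one lemma for each sampler.

**Lemma 5.1 (Expansion of the optimizer).** *At $\Gamma^W$, we have $PX=PZ^W+o_P(1)$ and $\|P^\perp X\|=O_P(1)$. The same holds with unit weights.*

*Proof of Lemma 5.1.* By Lemma 4.1, $X$ maximizes $Q^W$ up to $o(1)$, and in particular $Q^W(X)\ge-o(1)$. So (4.1) gives $\|X\|=O_P(1+\sqrt d)$. This settles Regime II.

In Regime I, it shows that $|\xi|\le d$ with probability tending to one. By Lemma 3.2(c), some point with the same tail has projection $PZ^W$. Comparing the two points in (4.3) gives $PX-PZ^W=o_P(1)$.

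Some point with the true tail also has projection $PZ^W$, and at that point $X^\circ=0$. Comparison with it gives $Q^W(P^\perp X^\circ)\ge-o(1)$ at the optimizer. Then $J=O_P(1)$ by (4.2), and Lemma 3.2 bounds $P^\perp X$. □

**Lemma 5.2 (Expansion of the posterior).** *Fix $M$. Suppose that the data satisfy $K\le M$, $\|PZ\|\le M\sqrt d$, and the conclusions of Lemma 4.1. Then the posterior mean of $\|P^\perp X\|$ is at most $C_M$. In Regime I, the posterior law of $PX$ differs from $N(PZ,I_V)$ by a signed measure $\nu$ with $\int(1+\|v\|)\,d|\nu|(v)\to0$, uniformly over such data.*

*Proof of Lemma 5.2.* Condition on $\gamma_{\ge d'}$, and let $\lambda$ be the resulting conditional version of $\mathcal L$. All our bounds are uniform in the conditioning value. They therefore pass to the full posterior, which is a mixture of the conditional ones.

**Prior mass.** Put $\pi_0(\gamma)=\gamma^{\alpha-1}$. Each one-dimensional measure $\pi_l(\gamma)d\gamma$ is doubling, and it gives the set $\{|\xi_l|\le1\}$ mass at least $c(1+\sigma_l)^{-C}$. By Lemma 2.2, the oscillation of $\Lambda$ is at most $Cd'$. Writing $\lambda_1=\lambda(|\xi|\le1)$, we obtain, for $R\ge1$,

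$$\lambda(|\xi|\le R)\le(CR)^{Cd'}\lambda_1,\qquad\lambda_1\ge e^{-(\log n)^3}.\tag{5.1}$$

**Transitional coordinates.** Evaluate the density of $\lambda$ at the true head. This defines a measure $\lambda^\circ$ in the coordinates $d\le l<d'$. There are boundedly many of these, so Lemma 2.2 gives $\lambda^\circ(J\le R)\le(CR)^C\lambda^\circ(J\le1)$.

Let $q$ be the probability measure proportional to $e^{Q(P^\perp X^\circ)}\lambda^\circ$. Summing (4.2) over dyadic shells gives

$$q(J>R)\le C_Me^{-cR^2}.\tag{5.2}$$

**Head coordinates.** In Regime I, consider $\mathcal B=\{|\xi|\le d^2\}$. By (3.10) and Lemma 2.2, resetting the head changes the density of $\lambda$ on $\mathcal B$ by a factor $1+O(d^{-7})$.

Change variables from the head to $v=PX$, using Lemma 3.2(c) and (4.3). The restriction of $e^{Q(X)}\lambda$ to $\mathcal B$ becomes

$$\mathcal Z\,\big(1+O(d^{-2})\big)\ N(PZ,I_V)\otimes q,\tag{5.3}$$

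restricted to a set that contains $\{\|v\|\le d,\ J\le d\}$. By the bound on $\det T$ and (4.2), the constant satisfies $\mathcal Z\ge c_Me^{-d^3}\lambda_1$. By (5.2) and Gaussian tails, the restriction is negligible, even with the weight $1+\|v\|+J$.

Outside $\mathcal B$ we have $\|X\|\ge c|\xi|\ge cd^2$, so (4.1) gives $Q(X)\le-\|X\|^2/4$. By (5.1),

$$\int_{\mathcal B^c}(1+\|X\|)e^{Q(X)}d\lambda\le e^{-cd^4}\lambda_1=o(\mathcal Z).$$

In Regime II there is no head, and $e^{Q(X)}\lambda=\mathcal Zq$ with $\mathcal Z\ge c_M\lambda_1$.

**Return to the likelihood.** Since $\gamma_0\le C(1+\|X\|)$, we have $\lambda(\|X\|\le R)\le(CR)^\alpha$ for $R\ge1$. By Lemma 4.1(b), the integrals of $(1+\|X\|)e^\ell$ and $(1+\|X\|)e^Q$ over $\{\|X\|>n^{1/10}\}$ are at most $e^{-n^{1/5}/5}=o(\mathcal Z)$. Elsewhere $e^\ell=e^Q(1+O(n^{-1/10}))$.

The claim about $PX$ now follows from (5.3). The claim about $P^\perp X$ follows from (5.2), because $\|P^\perp X\|\le C(1+J)$ on $\mathcal B$ in Regime I, and everywhere in Regime II. □

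### 5.2 Agreement and coverage

*Proof of Theorem 1.2.* For $\Gamma=tG$,

$$X(G)=t^{-1}\big(X(\Gamma)-\langle X(\Gamma),1\rangle\big),\qquad t=1+\langle X(\Gamma),1\rangle/\sqrt n.$$

When $\|X(\Gamma)\|=O_P(1+\sqrt d)$, Lemma 4.1(a) therefore gives

$$\mathcal R(f_G)=X(\Gamma)-\langle X(\Gamma),1\rangle+o_P(1).\tag{5.4}$$

This applies to both optimizers and to a posterior draw. It also applies to the posterior mean of $\Gamma$, whose normalized density is $\bar f$, because $X$ is affine. Part (a) follows from Lemmas 5.1 and 5.2.

For (b), let $V_n$ be the orthogonal complement of the constants in $V$, and let $\Delta_n$ be the projection of $Z$ onto $V_n$. We use Yurinskii's coupling (Pollard, 2002, Chapter 10). It implies that a sum of independent centered vectors $Y_i\in\mathbb R^d$ is within $o_P(1)$ of a Gaussian vector with the same covariance, provided $d\sum_i\mathbb E\|Y_i\|^3\to0$.

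Apply this to $\Delta_n$, and conditionally on the data to

$$P(Z^W-Z)=n^{-1/2}\sum_i(W_i-1)P\mathbf e_{y_i}.$$

The sums of third moments are $O_P(n^{-1/2+o(1)})$. By Lemma 3.2(b) and the proof of Lemma 4.1, the two covariances are within $O(2^{-L})+O_P(n^{-1/3})$ of the identities on $V_n$ and $V$, respectively. This error is $o_P(d^{-1/2})$, so the Gaussian vectors can be taken standard.

Let $N$ be the conditionally standard normal vector on $V$ obtained in this way. Lemma 5.1 gives $PX(\Gamma^W)=PZ+N+o_P(1)$. By Lemma 5.2, we can couple a posterior draw so that $PX=PZ+N$ with probability tending to one. For the NPMLE and the posterior mean, the same lemmas give $PX=PZ+o_P(1)$.

Now apply (5.4), with $N_n$ the projection of $N$ onto $V_n$ and $R_f=P^\perp X$. □

*Proof of Theorem 1.1.* If the claim fails, it fails along a sequence of sample sizes, truths and thresholds $M\to\infty$. Along a subsequence, $k_n$ is either bounded or divergent. Either case contradicts Theorem 1.2. □

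*Proof of Theorem 1.3.* The remainders in Theorem 1.2(b) are orthogonal to $V_n$, and $\dim V_n\to\infty$. Hence

$$D_n(f,\check f)=\big(\|N_n\|^2+O_P(1)\big)^{1/2}+o_P(1)=\|N_n\|+o_P(1).$$

Likewise $D_n(\check f,f_*)=\|\Delta_n\|+o_P(1)$. Since $\sqrt{\dim V_n}-\sqrt{k_n}\to0$, part (a) follows from the normal limit of the chi distribution.

After subtracting $\sqrt{k_n}$, the conditional quantiles converge in probability to those of $N(0,\frac12)$. This gives (b).

The first claim of (c) follows from $\|\Delta_n+N_n\|^2=2k_n+O_P(\sqrt{k_n})$. For the second, it suffices to prove $r_m\ge c^m$.

If $G_*$ has an absolutely continuous part, then $\mu$ dominates a multiple of arc length on a set $A$ of positive measure. We have $\int_A\log|e^{\mathrm i\varphi}-a|\,d\varphi\ge-C$ uniformly in $a$. Jensen's inequality then gives $\int|\Phi_m|^2d\mu\ge c^m$.

Under the prior, Lemma 2.2 gives $\mathbb E\prod_{l\le m}(1-\gamma_l^2)^{-\alpha/2}\le C^m$. Markov's inequality and the Borel–Cantelli lemma complete the proof. □

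### 5.3 Finite mixtures

*Proof of Theorem 1.4.* We are in Regime II. Let $m$ be the first positive index with $|\gamma_m^*|=1$, and take $d'=m+1$. Then $\sigma_l\asymp\sqrt n$ for $l\le m$. We show that the two samplers treat $\xi_m$ differently near zero.

**The posterior.** For $\epsilon\le1$, the $\pi_m$-mass of $\{|\xi_m|\le\epsilon\}$ is at most $C\epsilon^\alpha$ times that of $\{|\xi_m|\le1\}$. The shell sum leading to (5.2) therefore gives $q(|\xi_m|\le\epsilon)\le C_M\epsilon^\alpha$. Hence

$$\lim_{\epsilon\to0}\limsup_n\Pr(|\xi_m^\Pi|\le\epsilon)=0.\tag{5.5}$$

**Random weighting.** Let $\Omega(2b\cos\varphi)=b^m|\Phi_m(e^{\mathrm i\varphi})|^2$, computed at $G_*$. This polynomial is nonnegative on $\Theta$, has degree $m$ and leading coefficient $-\gamma_m^*$, and has $G_*$-integral zero. So $v=\Omega/\|\Omega\|$ satisfies $\langle v,1\rangle=0$, and $\langle X(\Gamma),v\rangle\ge0$ for all $\Gamma$. Put

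$$Y=-\langle Z^W,v\rangle,\qquad Z'=Z^W+Yv,\qquad K'=\sum_i2^{-i}|\langle Z',u_i\rangle|.$$

Let $X=X(\Gamma^W)$, and obtain $X'$ by resetting $\gamma_m$ to $\gamma_m^*$. The lower coordinates converge to their true values. So, with probability tending to one, (2.2) and (3.9) give

$$X-X'\in C|\xi_m|\mathcal K,\qquad\langle X-X',v\rangle\ge c|\xi_m|.$$

When $Y\ge0$, we have $-o(1)\le Q^W(X)\le CK'(1+\|X\|)-\|X\|^2/2$. Thus $\|X\|$ and $\|X'\|$ are at most $C(1+K')$. Near-optimality of $X$ now gives

$$-o(1)\le Q^W(X)-Q^W(X')\le|\xi_m|\big(C(1+K')-cY\big).$$

For a large constant $y_0$, it follows that $\xi_m^W=o(1)$ on the event $\{Y>y_0,\ K'<7\}$.

This event has probability bounded away from zero. Indeed, fixed coordinates of $Z^W$ are asymptotically Gaussian, with covariance $2\langle u,u'\rangle-\langle u,1\rangle\langle u',1\rangle$. So $Y$ is asymptotically $N(0,2)$ and independent of the first $j$ terms of $K'$. By Markov's inequality, those terms sum to less than 6 with limiting probability at least $1/2$. The other terms sum to at least 1 with probability at most $3\cdot2^{-j}$. Taking $j$ large gives a constant $p_0>0$ such that

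$$\liminf_n\Pr(|\xi_m^W|\le\epsilon)\ge p_0\qquad\text{for every }\epsilon>0.\tag{5.6}$$

**Conclusion.** Suppose that $D_n(f^W,f^\Pi)\to0$ in probability. By Lemma 4.1(a), the first $m$ moments of the two mixing distributions then differ by $o_P(n^{-1/2})$. Since $r_m>0$, the coefficient $\gamma_m$ is a smooth function of these moments near $G_*$. Hence $\xi_m^W-\xi_m^\Pi\to0$ in probability, which contradicts (5.5) and (5.6). □

## References

Ascolani, F. (2026). "Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures." *arXiv:2606.29109*.

Bargmann, V. (1961). "On a Hilbert space of analytic functions and an associated integral transform, Part I." *Communications on Pure and Applied Mathematics*, 14: 187–214.

Castillo, I. and Nickl, R. (2014). "On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures." *The Annals of Statistics*, 42: 1941–1969.

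Chen, J. and Wu, Y. (2026). "Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation." *arXiv:2605.02070*.

Fong, E., Lyddon, S., and Holmes, C. (2019). "Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap." *Proceedings of the 36th International Conference on Machine Learning*.

Freedman, D. (1999). "On the Bernstein–von Mises theorem with infinite-dimensional parameters." *The Annals of Statistics*, 27: 1119–1140.

Ghosal, S. and van der Vaart, A. (2001). "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities." *The Annals of Statistics*, 29: 1233–1263.

Hedenmalm, H. (1991). "A factorization theorem for square area-integrable analytic functions." *Journal für die reine und angewandte Mathematik*, 422: 45–68.

Jiang, H. (2026). "Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures." *arXiv:2610.01088*.

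Killip, R. and Nenciu, I. (2004). "Matrix models for circular ensembles." *International Mathematics Research Notices*, 2004(50): 2665–2701.

Lyddon, S., Holmes, C., and Walker, S. (2019). "General Bayesian updating and the loss-likelihood bootstrap." *Biometrika*, 106: 465–478.

Nakano, F., Trinh, H. D., and Trinh, K. D. (2026). "The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes." *arXiv:2601.13674*.

Newton, M. A. and Raftery, A. E. (1994). "Approximate Bayesian inference with the weighted likelihood bootstrap." *Journal of the Royal Statistical Society, Series B*, 56: 3–48.

Ng, T. L. and Newton, M. A. "Supplementary material: Random weighting in finite or countable mixture models." Manuscript, University of Wisconsin-Madison.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

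Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

Spohn, H. (2020). "Generalized Gibbs ensembles of the classical Toda chain." *Journal of Statistical Physics*, 180: 4–22.

Tsilevich, N., Vershik, A., and Yor, M. (2001). "An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process." *Journal of Functional Analysis*, 185: 274–296.

Wang, S., Shin, M., and Bai, R. (2024). "Fast bootstrapping nonparametric maximum likelihood for latent mixture models." *arXiv:2402.18748*.

Wang, X. and Li, Z. (2026). "Sharp Hellinger risk of the multivariate Gaussian NPMLE." *arXiv:2611.31728*.

Zhang, Y. and Volgushev, S. (2026). "Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures." *arXiv:2604.12087*.
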